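# A cube-root rule for the number of folds in corrected cross-validation of $L^1$ regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Burman's corrected $v$-fold cross-validation is studied for linear quantile regression. The model is assumed to be correct, with an intercept and a fixed number of bounded covariates. The errors are independent of the covariates, and have finite variance and a density that is smooth and positive at the quantile. The variance of the error in estimating the predictive error is then smallest for a number of folds asymptotic to a constant times $n^{1/3}$. The constant is explicit and does not involve the error density. In large samples ordinary cross-validation is more variable than a suitable fixed number of folds, and sufficiently many repeats of a few folds are less variable than any single run. Under a nondegeneracy condition on the added covariates, the same holds for the comparison of two nested correct models, where the loss from ordinary cross-validation is of first order.

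*Some key words:* Corrected cross-validation; Least absolute deviations; Number of folds; Quantile regression; Repeated $v$-fold cross-validation.

## 1. INTRODUCTION

Burman (1989) put forward corrected $v$-fold cross-validation as a cheap substitute for ordinary cross-validation, with $L^1$ regression as a leading application. For von Mises differentiable procedures he found that the variance falls as $v$ grows, and that one run with $vt$ folds is better than $t$ runs with $v$ folds. But $L^1$ regression is not differentiable in this sense. Is the substitute inferior in the very problem that motivated it, and if not, how many folds are best?

Arlot & Lerasle (2016) confirmed the advantage of many folds in least-squares density estimation, and O'Connell & Speiser (2026) gave general conditions for it. Exceptions are known for the area under the ROC curve (O'Connell & Speiser, 2026) and for the majority classifier (Nachum, Urbanke & Weinberger, 2025). The closest work on quantile regression is that of Pintelas (2026), who takes the dimension proportional to $n$ and obtains a limiting variance that grows with $v$. His result is for fixed $v$, Gaussian data and a smooth evaluation loss. In fixed dimension, Stone (1977) noticed the irregular behaviour of ordinary cross-validation with medians, and Burman & Nolan (1995) and Giessing & He (2019) studied the mean optimism of the training error.

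The mechanism found here has relatives in variance estimation. The jackknife fails for a quantile unless many observations are deleted (Shao & Wu, 1989), and the bootstrap has relative error of order $n^{-1/4}$ (Hall & Martin, 1988). None of these papers gives the variance of cross-validation as $v$ grows with $n$ for a regression quantile of fixed dimension. We obtain it, with exact constants for $v\le n^{1-\eta}$ and with a lower bound for larger $v$ that suffices to locate the minimum over all $v$.

The model and the estimates are described in § 2 and their stability in § 3. Section 4 gives numerical values and § 5 the conclusions. The theorems are stated in § 6 and proved in the Appendix.

## 2. CORRECTED CROSS-VALIDATION FOR REGRESSION QUANTILES

### 2·1. *General description*

Let $Z_i=(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $Z=(X,Y)$, where $Y=X'\theta_0+\varepsilon$. Fix $0<\tau<1$ and put $\rho(e)=e\{\tau-I(e<0)\}$. The case $\tau=\frac12$ is $L^1$ regression, with the loss halved. The following conditions hold throughout.

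*Condition* 1. The vector $X\in R^d$ is bounded, its first component is 1, and $\Sigma=E(XX')$ is nonsingular. The dimension $d$ is fixed.

*Condition* 2. The error $\varepsilon$ is independent of $X$, has finite variance, and satisfies $\mathrm{pr}(\varepsilon<0)=\tau$. It has a density $f$ that is twice continuously differentiable near 0, with $f_0=f(0)>0$.

*Condition* 3. A fit minimizes $\sum\rho(Y_i-X_i'\theta)$ over a fixed compact convex set with $\theta_0$ in its interior. If the minimizer is not unique, the centroid of the minimizers is taken.

Write $\hat\theta$ for the fit to all the data. The quantity to be estimated is the predictive error
$$s_n=E\{\rho(Y-X'\hat\theta)\mid Z_1,\ldots,Z_n\}.$$
The results involve the constants
$$\sigma^2=\tau(1-\tau),\qquad \omega=\sigma^2/f_0,\qquad \kappa=E\{(X'\Sigma^{-1}X)^{3/2}\}.$$

### 2·2. *The estimates*

Split the sample uniformly at random into $v$ groups whose sizes $m_\alpha$ differ by at most one. Let $p_\alpha=m_\alpha/n$, and let $\hat\theta_\alpha$ be the fit without group $\alpha$. Then
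$$\mathrm{CV}_{nv}=n^{-1}\sum_\alpha\sum_{i\in\alpha}\rho(Y_i-X_i'\hat\theta_\alpha),$$
and Burman's corrected estimate is
$$\mathrm{CV}^*_{nv}=\mathrm{CV}_{nv}+n^{-1}\sum_i\Big\{\rho(Y_i-X_i'\hat\theta)-\sum_\alpha p_\alpha\rho(Y_i-X_i'\hat\theta_\alpha)\Big\}.$$
Ordinary cross-validation is $\mathrm{CV}_{nn}$. The repeated estimate $\mathrm{RCV}^*_{nvt}$ is the average of $\mathrm{CV}^*_{nv}$ over $t$ independent partitions.

### 2·3. *Comparison of two models*

Suppose that the model with only the first $d_1$ covariates, $1\le d_1<d$, is also correct and is fitted according to Condition 3. A superscript $(1)$ marks its quantities, and $\kappa_1$ is its value of $\kappa$. Both models use the same partitions. Let $X_\perp$ be the residual from the linear projection of the other $d-d_1$ covariates on the first $d_1$. For comparisons we need one more condition.

*Condition* 4. For some $\gamma>0$, $\mathrm{pr}(|X_\perp|\le y)=O(y^\gamma)$ as $y\to0$.

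This holds, for example, for polynomial regression on a bounded covariate with a bounded density.

## 3. STABILITY OF THE ESTIMATES

Theorem 6·1 shows that, for any $\eta>0$ and $v\le n^{1-\eta}$,
$$\mathrm{var}(\mathrm{CV}^*_{nv}-s_n)=V_n+\frac{\omega^2}{n^2}\Big\{\frac{2d}{v-1}+\frac{\kappa}{2\sigma}\Big(\frac{v}{\pi n}\Big)^{1/2}\Big\}\{1+o(1)\},\tag{3·1}$$
where $V_n$ does not depend on $v$.

The first term in braces is the analogue of Burman's term for smooth procedures, and comes from the random partition. The second has no smooth counterpart. Deleting a group moves the fitted plane past about $(n/v)^{1/2}$ observations. In effect, cross-validation estimates $f_0$ from these observations alone, and they become fewer as $v$ increases.

The two terms balance at
$$v^*=\big(64\pi\sigma^2d^2n/\kappa^2\big)^{1/3}.\tag{3·2}$$
The error density has cancelled. Jensen's inequality gives $\kappa\ge d^{3/2}$, so $v^*\le(16\pi n/d)^{1/3}$. If $h_{ii}$ are the least-squares leverages, then $n^{1/2}\sum h_{ii}^{3/2}$ is consistent for $\kappa$. For $L^1$ regression, $v^*$ is therefore asymptotically equivalent to
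$$\Big(4\pi^{1/2}\sum h_{ii}\Big/\sum h_{ii}^{3/2}\Big)^{2/3}.$$

Repetition divides the first term of (3·1) by $t$ and leaves the second alone. Once the number of fits is much larger than $n^{1/3}$, it is better to spend them on repeats than on further folds. This reverses the recommendation for smooth procedures.

In a comparison of nested models, $d$ is replaced by $d-d_1$ but $\kappa$ is replaced by $\kappa+\kappa_1$. The partition noise from the shared covariates cancels. The two implicit density estimates use different observations, so their variances add. The best number of folds for comparing two models is thus smaller than that for assessing either one.

## 4. SOME NUMERICAL VALUES

Table 1 evaluates (3·2), and its version for comparisons, at $\tau=\frac12$. The entries come from the asymptotic formula and not from simulation, and the smallest of them are only rough guides. The factors are independent and take the values $\pm1$ with equal probability.

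Table 1. *Asymptotically best number of folds for $L^1$ regression*

| Problem | $n=10^3$ | $n=10^4$ | $n=10^5$ |
|---|---|---|---|
| Median | 37 | 80 | 171 |
| Straight line, uniform covariate | 28 | 60 | 130 |
| Intercept and nine factors | 17 | 37 | 80 |
| Median against straight line | 15 | 31 | 68 |
| Eight factors against nine | 2 | 5 | 11 |

For the median, the loss from ordinary cross-validation can be found exactly; see Theorem 6·4. To second order, it is as variable as corrected three-fold cross-validation when $n$ is even, and as corrected five-fold cross-validation when $n$ is odd.

## 5. CONCLUSIONS

Under Conditions 1–3, corrected $v$-fold cross-validation with a well-chosen $v$ is both cheaper and more stable than ordinary cross-validation. The best single run has about $v^*$ folds, and repeated runs can improve on it. For one model these differences are of second order. For two nested correct models satisfying Condition 4, the excess variance of ordinary cross-validation is at least a fixed fraction of the smallest variance attainable by a single run.

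The results concern the bias and variance of the estimates, and not the probability of selecting a given model. They do not cover misspecified or heteroscedastic models, growing dimension, the learning-testing method, or the uncorrected estimate with $v<n$. The lower bound for very large $v$ is not claimed to be sharp when $n/v\to\infty$.

## 6. SOME TECHNICAL RESULTS

Define
$$e(v,t)=\frac{2d}{t(v-1)}+\frac{\kappa}{2\sigma}\Big(\frac{v}{\pi n}\Big)^{1/2}.$$

THEOREM 6·1. *Under Conditions 1–3 there is a sequence $V_n\sim n^{-1}\mathrm{var}\{\rho(\varepsilon)\}$, not depending on $v$ or $t$, for which the following hold.*

(a) *For every $\eta>0$, uniformly in $2\le v\le n$ and $t\ge1$,*
$$E(\mathrm{RCV}^*_{nvt}-s_n)=O(n^{-3/2+\eta}).$$

(b) *For every $0<\eta<1$, uniformly in $2\le v\le n^{1-\eta}$ and $t\ge1$,*
$$\mathrm{var}(\mathrm{RCV}^*_{nvt}-s_n)=V_n+\omega^2n^{-2}\big[e(v,t)\{1+o(1)\}+O(n^{-1/2+\eta})\big].$$

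(c) *There are $c>0$ and $0<\eta_0\le1/20$ such that, for large $n$ and $n^{1-\eta_0}\le v\le n$,*
$$\mathrm{var}(\mathrm{CV}^*_{nv}-s_n)\ge V_n+cv^2n^{-4},\qquad \mathrm{var}(\mathrm{CV}_{nn}-s_n)\ge V_n+cn^{-2}.$$

COROLLARY 6·2. *Assume Conditions 1–3.*

(a) *If $v_n$ minimizes $\mathrm{var}(\mathrm{CV}^*_{nv}-s_n)$ over $2\le v\le n$, then $v_n/v^*\to1$. The minimum is $V_n+6d\omega^2(n^2v^*)^{-1}\{1+o(1)\}$.*

(b) *There is a fixed $v_0$ such that $\mathrm{var}(\mathrm{CV}^*_{nv_0}-s_n)<\mathrm{var}(\mathrm{CV}_{nn}-s_n)$ for all large $n$.*

(c) *If $v/n^{1/3}\to0$ and $vt/n^{1/3}\to\infty$, then for large $n$ the variance of $\mathrm{RCV}^*_{nvt}-s_n$ is below the minimum in* (a).

By Theorem 6·1(a), these statements also hold for mean squared errors.

THEOREM 6·3. *In the setting of § 2·3, assume Conditions 1–4. Replace each estimate, and $s_n$, by the difference of its values for the two models. Then Theorem 6·1 and Corollary 6·2 hold with $d$ replaced by $d-d_1$, with $\kappa$ replaced by $\kappa+\kappa_1$, and with a sequence $V_n\sim2(d-d_1)\omega^2n^{-2}$.*

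THEOREM 6·4. *Under Conditions 1–3 with $d=1$ and $\tau=\frac12$,*
$$\mathrm{var}(\mathrm{CV}_{nn}-s_n)=V_n+\omega^2n^{-2}\{j_n+o(1)\},$$
*where $V_n$ is as in Theorem 6·1, $j_n=1$ for even $n$, and $j_n=\frac12$ for odd $n$.*

## APPENDIX

### *Proofs of theorems*

### A·1. *Notation and preliminary bounds*

After a translation and a Gram–Schmidt transformation we may take $\theta_0=0$ and $\Sigma=I$. The first component of $X$ is still 1, so $1\le|X|\le M$ for some $M$. We may take $X_\perp$ to be the last $d-d_1$ components. Put $m=n/v$ and $w=\min(v,m)$. The letters $c$ and $C$ denote positive constants that may change.

A quantity is *negligible* if it is smaller than every power of $1/n$. Write $x=\tilde O(b)$ if $|x|\le b(\log n)^C$ outside an event of negligible probability, simultaneously over the parameters and groups concerned. Every variable below, apart from $\sum\rho(\varepsilon_i)$, is bounded by a power of $n$, so these bounds pass to moments.

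Let $\psi(e)=\tau-I(e<0)$ and $\xi_i=X_i\psi(\varepsilon_i)$. Then $E\xi_i=0$ and $E\xi_i\xi_i'=\sigma^2I$. Put
$$\ell(Z,\theta)=\rho(\varepsilon-X'\theta)-\rho(\varepsilon),\qquad\lambda(\theta)=E\ell(Z,\theta),\qquad\mu(\theta)=E\{X\psi(\varepsilon-X'\theta)\}.$$
Thus $\mu=-\nabla\lambda$, $\mu(0)=0$, and the derivative of $\mu$ is $-f_0I+O(|\theta|)$. For a set $B$ of indices define
$$L_B(\theta)=\sum_B\ell(Z_i,\theta),\qquad S_B(\theta)=\sum_BX_i\psi(\varepsilon_i-X_i'\theta),\qquad S_B=S_B(0),$$
$$W_B(\theta,\theta')=S_B(\theta)-S_B(\theta')-|B|\{\mu(\theta)-\mu(\theta')\}.$$
The subscript is $\alpha$ for group $\alpha$, and is omitted for the whole sample. A subscript $(i)$ means that observation $i$ is deleted. Since $-S_B(\theta)$ is a subgradient of $L_B$,
$$L_B(\theta)=-\theta'S_B+|B|\lambda(\theta)-\int_0^1\theta'W_B(u\theta,0)\,du.\tag{A·1}$$

With $a(e)=\rho(e)-E\rho(\varepsilon)$, the definitions give
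$$n(\mathrm{CV}^*_{nv}-s_n)=\sum a(\varepsilon_i)-G+P,\tag{A·2}$$
$$G=n\lambda(\hat\theta)-L(\hat\theta),\qquad P=\sum_\alpha\{L_\alpha(\hat\theta_\alpha)-p_\alpha L(\hat\theta_\alpha)\}.$$
Here $P/n$ is the $v$-fold penalty of Arlot (2008). Only $P$ depends on $v$.

LEMMA 1. *Let $B$ range over polynomially many sets of at most $2n$ indices, chosen independently of the data. For $\theta,\theta'$ in a small fixed ball about 0 and $u\ge0$,*
$$\#\{i\in B:|\varepsilon_i-X_i'\theta|\le u\}=\tilde O(1+|B|u),\qquad W_B(\theta,\theta')=\tilde O\{1+(|B||\theta-\theta'|)^{1/2}\}.\tag{A·3}$$
*If also $|B|\ge n/4$, then*
$$n|\theta-\theta'|=\tilde O\{1+|S_B(\theta)-S_B(\theta')|\}.\tag{A·4}$$
*In that case every minimizer $\theta$ of $L_B$ satisfies $\theta=\tilde O(n^{-1/2})$, $S_B(\theta)=O(1)$ and*
$$|B|f_0\theta=S_B+W_B(\theta,0)+\tilde O(1)=S_B+\tilde O(n^{1/4}).\tag{A·5}$$
*Deleting one observation, or changing one error arbitrarily, moves the minimizers by $\tilde O(1/n)$.*

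*Proof.* The summands in (A·3) are bounded, with variances $O(u)$ and $O(|\theta-\theta'|)$. Bernstein's inequality and a union bound give (A·3) on a grid of mesh $1/n$. Monotonicity extends the first bound off the grid. The first then extends the second, because a move to the nearest grid point changes $\psi$ only at residuals of size $O(1/n)$.

The second bound and $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$ give (A·4). Also $S_B=\tilde O(n^{1/2})$. Hence $\theta'S_B(\theta)<0$ on a sphere of radius $n^{-1/2}(\log n)^C$, and by convexity all minimizers lie inside it.

Almost surely no plane passes through more than $d$ observations, so $S_B(\theta)=O(1)$ at a minimizer. This gives the Bahadur-type representation (A·5). Deleting or changing one observation alters $S_B(\cdot)$ by $O(1)$. The location argument therefore still applies, and (A·4) gives the last assertion. □

Put $U_l=n^{-1}\sum_{i\ne j}\xi_{il}\xi_{jl}$ for $l=1,\ldots,d$. By (A·1) and (A·5),
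$$G=|S|^2/(nf_0)+\tilde O(n^{-1/4})=\omega d+f_0^{-1}\sum_lU_l+\tilde O(n^{-1/4}).\tag{A·6}$$

For comparisons, let $\Delta_i$ be the difference between the two models' fitted values at $X_i$, both computed without observation $i$. By (A·5), $n^{1/2}\Delta_i$ is within $\tilde O(n^{-1/4})$ of the product of $X_{i\perp}$ with an independent normalized sum of the last $d-d_1$ components of the $\xi_j$. Apply the Berry–Esseen theorem on the event $|X_{i\perp}|>y$, and Condition 4 on its complement. This gives
$$\mathrm{pr}(n^{1/2}|\Delta_i|\le u)\le C\{y^\gamma+(u+n^{-1/5})/y+n^{-1/2}\}.$$
Choosing $y=(u+n^{-1/5})^{1/(1+\gamma)}$ and writing $\gamma'=\gamma/(1+\gamma)$, we obtain
$$\mathrm{pr}(n^{1/2}|\Delta_i|\le u)\le C(u+n^{-1/5})^{\gamma'}.\tag{A·7}$$

### A·2. *Expansion of the penalty*

Let $N_\alpha=n-m_\alpha$, $D_\alpha=S_\alpha-p_\alpha S$ and $h=\sigma m^{1/2}/(nf_0)$. With $\phi$ the standard normal density, define
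$$k(Z,\theta)=|X|\,\phi\Big(\frac{\varepsilon-X'\theta}{h|X|}\Big),\qquad\bar k(Z,\theta)=k(Z,\theta)-Ek(Z,\theta),$$
where the expectation is taken at fixed $\theta$. Put
$$A=\sum_\alpha\frac{|D_\alpha|^2}{N_\alpha f_0},\qquad K=-\frac{\sigma}{f_0m^{1/2}}\sum_i\bar k(Z_i,\hat\theta).$$
Note that $K$ does not depend on the partition.

LEMMA 2. *Uniformly in $2\le v\le n$, $P=A+K+\tilde O(m^{-1/4}w^{-1/(8d)})$.*

*Proof.* Put $\zeta=1+m^{1/2}n^{-1/4}$ and $\delta_\alpha=\hat\theta_\alpha-\hat\theta$. The terms in $\mu$ cancel in $S_\alpha(\theta)-p_\alpha S(\theta)$. So for $\theta=\tilde O(n^{-1/2})$, (A·3) gives
$$S_\alpha(\theta)-p_\alpha S(\theta)=D_\alpha+\tilde O(\zeta),\qquad D_\alpha=\tilde O(m^{1/2}).\tag{A·8}$$
As $S(\hat\theta_\alpha)-S_\alpha(\hat\theta_\alpha)=O(1)$, it follows that $(1-p_\alpha)S(\hat\theta_\alpha)=D_\alpha+\tilde O(\zeta)$. Now $S(\hat\theta)=O(1)$, so (A·4) gives $\delta_\alpha=\tilde O(m^{1/2}/n)$. Expanding $\mu$ then gives
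$$nf_0\delta_\alpha=-D_\alpha/(1-p_\alpha)+W(\hat\theta_\alpha,\hat\theta)+\tilde O(\zeta).\tag{A·9}$$

We have $\sum_\alpha\{L_\alpha(\hat\theta)-p_\alpha L(\hat\theta)\}=0$. Integrating (A·8) along each segment from $\hat\theta$ to $\hat\theta_\alpha$, and then using (A·9), we get
$$P=-\sum_\alpha\delta_\alpha'D_\alpha+\tilde O(\zeta m^{-1/2})=A-(nf_0)^{-1}\sum_\alpha D_\alpha'W(\hat\theta_\alpha,\hat\theta)+\tilde O(m^{-1/4}w^{-1/4}).$$

The vectors $g_\alpha=S_\alpha/(\sigma m_\alpha^{1/2})$ are independent given the partition. They satisfy $D_\alpha/(\sigma m^{1/2})=g_\alpha+\tilde O(w^{-1/2})$ and, by (A·9), $\delta_\alpha/h=-g_\alpha+\tilde O(w^{-1/4})$. Define
$$\Phi(g)=-\sigma f_0^{-1}m^{-1/2}\,g'W(\hat\theta-hg,\hat\theta).$$
By (A·3),
$$P=A+v^{-1}\sum_\alpha\Phi(g_\alpha)+\tilde O(m^{-1/4}w^{-1/8}).$$

We next replace this average by an integral against the standard normal law $\Gamma$ on $R^d$. Cover $[-\log n,\log n]^d$ by $\tilde O(w^{d/(2d+1)})$ disjoint cubes of side $w^{-1/(2d+1)}$. The exterior contributes negligibly. By (A·3), on each cube $\Phi$ is $\tilde O(m^{-1/4})$ and its oscillation is $\tilde O(m^{-1/4}w^{-1/(4d+2)})$.

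The multivariate Berry–Esseen theorem states that, in fixed dimension, a standardized sum of $r$ independent identically distributed bounded vectors assigns to every convex set a probability within $O(r^{-1/2})$ of its $\Gamma$-measure (Bentkus, 2003). With Hoeffding's inequality, this shows that the proportion of the $g_\alpha$ in each cube is within $\tilde O(w^{-1/2})$ of the measure of the cube. Summing over the cubes,
$$v^{-1}\sum_\alpha\Phi(g_\alpha)=\int\Phi\,d\Gamma+\tilde O(m^{-1/4}w^{-1/(4d+2)}).$$
Finally,
$$\int x'g\,\{\psi(r+hx'g)-\psi(r)\}\,d\Gamma(g)=|x|\,\phi\{r/(h|x|)\},$$
so $\int\Phi\,d\Gamma=K$. □

LEMMA 3. *Let $\bar A$ be the average of $A$ over $t$ partitions, and fix $\eta>0$. Uniformly for $m\ge n^\eta$ and $t\ge1$,*
$$\mathrm{var}(\bar A)=\frac{2d\omega^2}{t(v-1)}\{1+o(1)\}+O(n^{-1}),\qquad\mathrm{var}(K)=\frac{\omega^2\kappa}{2\sigma(\pi m)^{1/2}}\{1+o(1)\},$$
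*and $\mathrm{cov}(\bar A,K)=O(n^{-1/2}m^{-1/4})$. If Condition 4 holds and also $v\ge n^\eta$, then $\mathrm{cov}(K,K^{(1)})=o(m^{-1/2})$.*

*Proof.* Write $A=f_0^{-1}\sum_{i,j}J_{ij}\xi_i'\xi_j$, where
$$J=\sum_\alpha N_\alpha^{-1}(1_\alpha-p_\alpha1)(1_\alpha-p_\alpha1)'$$
and $1_\alpha$ is the indicator vector of group $\alpha$. Then $J1=0$, $\mathrm{tr}\,J=1$, $J_{ii}=O(1/n)$ and
$$\mathrm{tr}(J^2)=\sum_\alpha p_\alpha^2+\sum_{\alpha\ne\beta}\frac{p_\alpha^2p_\beta^2}{(1-p_\alpha)(1-p_\beta)}=\frac{1+O(1/m)}{v-1}.$$
Given the partition, $A$ has mean $\omega d$ and variance $2d\omega^2\mathrm{tr}(J^2)+O(1/n)$.

By permutation symmetry $E(J)=(I-11'/n)/(n-1)$. Hence the mean of $A$ given the data is $\sum|\xi_i-\bar\xi|^2/\{(n-1)f_0\}$, which has variance $O(1/n)$. The partitions are independent given the data, so the formula for $\mathrm{var}(\bar A)$ follows. The bound on $\mathrm{cov}(\bar A,K)$ follows from that on $\mathrm{var}(K)$, since $K$ is a function of the data.

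To find $\mathrm{var}(K)$, let $\theta'$ be near 0 and $|\theta-\theta'|=\tilde O(1/n)$. The mean value theorem gives
$$|\bar k(Z,\theta)-\bar k(Z,\theta')|\le\tilde O(m^{-1/2})\,I(|\varepsilon-X'\theta'|\le h\log n)+\tilde O(1/n).\tag{A·10}$$
At fixed $\theta'$ the right side has mean $\tilde O(1/n)$. Put $k_i=\bar k(Z_i,\hat\theta_{(i)})$, so that $Ek_i=0$. By (A·3) and (A·10),
$$\sum\bar k(Z_i,\hat\theta)=\sum k_i+\tilde O(1).$$

For the cross products we use a deletion identity of the kind in Kumar et al. (2013). Let $\hat\theta_{(12)}$ omit observations 1 and 2, and put $k_i^\circ=\bar k(Z_i,\hat\theta_{(12)})$ for $i=1,2$. Integrating over $Z_1$ or $Z_2$ shows that $k_1k_2^\circ$, $k_1^\circ k_2$ and $k_1^\circ k_2^\circ$ have mean zero. Thus
$$E(k_1k_2)=E\{(k_1-k_1^\circ)(k_2-k_2^\circ)\}=\tilde O(n^{-2}),$$
because the two bounds (A·10) are independent given $\hat\theta_{(12)}$. Since $\int\phi^2=1/(2\pi^{1/2})$,
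$$nEk_1^2\sim nhf_0\kappa/(2\pi^{1/2})=\sigma\kappa m^{1/2}/(2\pi^{1/2}).$$
This gives $\mathrm{var}(K)$.

For two models the terms with $i\ne j$ are bounded in the same way. Up to a negligible amount, the term with $i=j$ satisfies
$$|E(k_1k_1^{(1)})|\le Ch\,\mathrm{pr}(|\Delta_1|\le2h\log n)+O(h^2).$$
As $n^{1/2}h=O(v^{-1/2})$, this is $o(h)$ by (A·7). □

### A·3. *The covariance terms*

The Cauchy–Schwarz inequality is too crude for the covariance of $P$ with the other terms of (A·2). Instead we show that the required covariances depend on the partition only through the sizes of the learning sets. They can then be computed with two folds.

LEMMA 4. *There is a constant $c_1$, depending only on $f$ and $\tau$, such that, uniformly in $2\le v\le n$,*
$$EP=\omega d+\tilde O(n^{-1/2}),\qquad E(PU_l)=\tilde O(n^{-1/2}),\qquad E\Big\{P\sum a(\varepsilon_i)\Big\}=c_1\omega d+\tilde O(n^{-1/2}).$$
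*Also $EG=\omega d+\tilde O(n^{-1/2})$, and $E(P^{(1)}U_l)=\tilde O(n^{-1/2})$ for every $l\le d$.*

*Proof. Step* 1. Take two independent samples $B_1,B_2$ of size $N$, denoted by subscripts 1 and 2. Let $\theta$ be the fit to $B_1$ and put $Q_N=L_2(\theta)-L_1(\theta)$. Since $(1-p_\alpha)m_\alpha=p_\alpha N_\alpha$, conditioning on each learning set gives
$$EP=\sum_\alpha p_\alpha EQ_{N_\alpha}.\tag{A·11}$$
This is the usual calculation of the bias of the corrected estimate; see Arlot (2017). Also $EG=EQ_n$.

Identity (A·11) holds for every law of $Z$ with bounded covariates. Apply it to the law with density $1+sb(z)$ relative to the true one, where $b$ is bounded with mean zero. Comparing the coefficients of $s$ and $s^2$ gives
$$E\Big(P\sum b_i\Big)=\sum_\alpha p_\alpha E\Big(Q_{N_\alpha}\sum b_i\Big),\qquad E\Big(P\sum_{i\ne j}b_ib_j\Big)=\sum_\alpha p_\alpha E\Big(Q_{N_\alpha}\sum_{i\ne j}b_ib_j\Big).\tag{A·12}$$
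Here $b_i=b(Z_i)$, and the sums on the right extend over $B_1\cup B_2$. The first identity extends to integrable $b$ by truncation. In what follows $[n/2]\le N\le n$.

*Step* 2. By (A·1) and (A·5),
$$Q_N=\frac{S_1'(S_1-S_2)}{Nf_0}+\frac{(S_1-S_2)'W_1(\theta,0)}{Nf_0}+\int_0^1\theta'\{W_1(u\theta,0)-W_2(u\theta,0)\}\,du+\tilde O(n^{-1/2}).$$
Let $U$ be either 1 or $n^{-1}\sum_{i\ne j}\xi_{il}\xi_{jl}$, summed over $B_1\cup B_2$. Then $U=\tilde O(1)$ and $U-U_{(i)}=\tilde O(n^{-1/2})$. After multiplication by $U$, each term containing $W$ has the form $q'W_B(u\theta,0)$, where $q=\tilde O(n^{-1/2})$ and $q-q_{(i)}=\tilde O(1/n)$.

Write $W_B(\theta,0)=\sum_Bw_i(\theta)$, with $Ew_i(\theta)=0$ for fixed $\theta$. Lemma 1 gives
$$\sum_B|w_i(u\theta)-w_i(u\theta_{(i)})|=\tilde O(1),\qquad\sum_B|w_i(u\theta_{(i)})|=\tilde O(n^{1/2}).$$
Therefore
$$q'W_B(u\theta,0)=\sum_Bq_{(i)}'w_i(u\theta_{(i)})+\tilde O(n^{-1/2}),$$
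and the sum has mean zero. It follows that
$$E(Q_NU)=E\{S_1'(S_1-S_2)U\}/(Nf_0)+\tilde O(n^{-1/2}).$$

For $U=1$ the main term is $\omega d$. For the other choice it is
$$\{2N(N-1)-2N^2\}\sigma^4/(nNf_0)=O(1/n).$$
For the smaller model with $l>d_1$ it is zero. With (A·11) and (A·12), this proves all the assertions except the one involving $a$.

*Step* 3. Let $P_2$ be the two-fold penalty for the groups $B_1,B_2$. If $\theta_j$ is the fit without $B_j$, then
$$P_2=\tfrac12\{(L_1-L_2)(\theta_1)-(L_1-L_2)(\theta_2)\}.$$
Applying (A·11) and (A·12) to $P_2$ shows that it may replace $Q_N$ in both. It therefore suffices to treat
$$E\Big\{P_2\sum a(\varepsilon_i)\Big\}=2N\int p(e)a(e)f(e)\,de,\qquad p(e)=E(P_2\mid\varepsilon_1=e).$$

Outside an event of negligible probability, all minimizers lie in a ball of radius $b_n/M$, where $b_n=\tilde O(n^{-1/2})$, whatever the value $e$ of $\varepsilon_1$. On that ball $\ell(Z_1,\theta)=-\psi(e)X_1'\theta$ whenever $|e|>b_n$. Hence, up to a negligible amount, $p$ is constant on each of the half-lines $e>b_n$ and $e<-b_n$.

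Changing $e$ moves the fits by $\tilde O(1/n)$, and $L_1-L_2$ has Lipschitz constant $\tilde O(n^{1/2})$ on the ball. Also $\ell(Z_1,\theta)=\tilde O(n^{-1/2})$ there. So the oscillation of $p$ over the whole line is $\tilde O(n^{-1/2})$. Consequently, if a fixed integrable function $\nu$ has integral zero over both $(0,\infty)$ and $(-\infty,0)$, and $\nu(e)=O(|e|)$ near 0, then
$$2N\int p\nu=\tilde O(n\cdot n^{-1/2}\cdot b_n^2)=\tilde O(n^{-1/2}).\tag{A·13}$$

*Step* 4. We now use equivariance in place of the integration by parts of Stein (1981). Let $\chi$ be smooth, equal to $c_0+c_1e$ near 0, and compactly supported in the interval where $f$ is twice differentiable. Replace every $\varepsilon_i$ by $\varepsilon_i+s\chi(\varepsilon_i)$, with $s=n^{-10}$.

For $\theta$ in a small fixed ball, errors away from 0 enter $\ell$ only through their signs. On that ball the replacement therefore has the same effect as the affine map $\varepsilon_i\mapsto(1+sc_1)\varepsilon_i+sc_0$. The model has an intercept and centroids are affine equivariant. So $P_2$ is multiplied by $1+sc_1$, outside an event of negligible probability.

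The new error density is $f-s(\chi f)'+O(s^2)$ in $L^1$, and $|P_2|\le Cn$. Hence the change in $EP_2$ also equals $-2Ns\int p(\chi f)'+O(n^3s^2)$. Comparing the two expressions,
$$2N\int p\,(\chi f)'=-c_1EP_2+O(n^{-7}).\tag{A·14}$$

Choose $c_0$ and $c_1$ to satisfy
$$c_0f_0=\int_0^\infty af,\qquad c_1f_0=-a(0)f_0-c_0f'(0).$$
Then $\nu=af+(\chi f)'$ meets the conditions for (A·13). Subtracting (A·14) from (A·13) gives
$$2N\int paf=c_1EP_2+\tilde O(n^{-1/2})=c_1\omega d+\tilde O(n^{-1/2}).\qquad\square$$

### A·4. *Very small groups*

LEMMA 5. *For large $n$ and $m\le n^{1/20}$, $\mathrm{var}(P)\ge c/m^2$. Under Condition 4, for $m\le n^{\gamma'/20}$, also $\mathrm{var}(P-P^{(1)})\ge c/m^2$.*

*Proof.* The idea is that $P$ is homogeneous of degree one in the $O(m)$ smallest residuals, whose common scale is random.

*Step* 1. The design has rank $d$ except with negligible probability. In that case let $\theta^\circ$ be the lexicographically smallest minimizer of $L$ over $R^d$. It is a vertex, and so interpolates a set $H$ of $d$ observations (Koenker & Bassett, 1978). Put $r_i=\varepsilon_i-X_i'\theta^\circ$.

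Let $\mathcal G$ be generated by the partition, the design, $H$, the errors in $H$, and the signs of the other $r_i$. Whether the plane through a given $H$ is $\theta^\circ$ is decided by the directional derivatives of $L$ there. These depend only on the design and the signs. Given $\mathcal G$, the $|r_i|$ with $i\notin H$ are therefore independent, with densities proportional to $f\{X_i'\theta^\circ+\mathrm{sgn}(r_i)y\}$ for $y>0$.

Take a finite $1/(4M)$-net $\{u_j\}$ of the unit sphere. Let class $j$ consist of the $i\notin H$ with $\mathrm{sgn}(r_i)u_j'X_i\ge\frac12$. Let $E_0\in\mathcal G$ be the event that the rank is $d$, that $|\theta^\circ|\le n^{-1/3}$, and that each class has at least $cn$ members. We have $\mathrm{pr}(|u_j'X|\ge\frac12)\ge3/(4M^2)$, and $r_i$ has the sign of $\varepsilon_i$ when $|\varepsilon_i|>M|\theta^\circ|$. So, for small $c$, the complement of $E_0$ has negligible probability.

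*Step* 2. For $x_0\le x\le(\log n)^2$, put $b=xm/n$ and $\beta=b/(2M)$. Let $E_x$ be the event that every class has more than $16Mm$ members with $|r_i|\le\beta/8$. These counts have conditional means at least $cxm$. For a large constant $x_0$, Chernoff's inequality gives $\mathrm{pr}(E_x^c\mid\mathcal G)\le Ce^{-cxm}$ on $E_0$.

The directional derivatives of $L$ at $\theta^\circ$ are nonnegative. On $E_0\cap E_x$, for $|\delta|=\beta$, the class whose $u_j$ is nearest to $\delta/\beta$ therefore gives
$$L(\theta^\circ+\delta)-L(\theta^\circ)\ge\sum_{i\notin H}\{\mathrm{sgn}(r_i)X_i'\delta-|r_i|\}_+>2Mm\beta.$$
Each $L_\alpha$ has Lipschitz constant at most $Mm_\alpha\le2Mm$. Hence all minimizers of each $L-L_\alpha$ lie in the open ball of radius $\beta$ about $\theta^\circ$. Write
$$P=\sum_\alpha\big[L_\alpha(\hat\theta_\alpha)-L_\alpha(\theta^\circ)-p_\alpha\{L(\hat\theta_\alpha)-L(\theta^\circ)\}\big].\tag{A·15}$$
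This shows that $|P|\le2Mn\beta=xm$ on $E_0\cap E_x$. Letting $x$ vary gives $EP^2\le Cm^2$.

*Step* 3. Now fix $x$, and put $\mathcal I=\{i\notin H:|r_i|\le b\}$. Let $\mathcal G'$ be generated by $\mathcal G$, $\mathcal I$ and the residuals outside $\mathcal I$. Let $E_1$ be the event $|\mathcal I|\le Cxm$. For large $C$, Chernoff's inequality gives $\mathrm{pr}(E_1^c\mid\mathcal G)\le e^{-cxm}$ on $E_0$.

Put $E^*=E_0\cap E_1\cap E_x$. By taking $x$ large we can make $m^2\mathrm{pr}(E^{*c})$ as small as we wish for large $n$. Lemma 4 and $EP^2\le Cm^2$ then give
$$E\{PI(E^*)\}\ge\omega d/2.\tag{A·16}$$

On $E_0\cap E_1$ we have $b|\mathcal I|\to0$. So the conditional density of $y=(|r_i|)_{i\in\mathcal I}$ given $\mathcal G'$ is within a factor 2 of the uniform density on $(0,b]^{\mathcal I}$.

The event $E_x$ is preserved when $y$ is multiplied by $u\in(0,1]$. On the ball $|\delta|\le\beta$, the terms of $L(\theta^\circ+\delta)$ with $i\notin\mathcal I\cup H$ are affine in $\delta$. The remaining terms are, up to constants, jointly homogeneous in $(y,\delta)$. Thus on $E_x$ the multiplication scales every $\hat\theta_\alpha-\theta^\circ$ by $u$. By (A·15) it also scales $P$ by $u$.

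Under the uniform law, condition on $E_x$ and on the direction of $y$. The length of $y$ is then a constant times a beta variable with parameters $(|\mathcal I|,1)$. The variance of that variable is $(|\mathcal I|+1)^{-2}$ times its second moment. Hence, for any $\mathcal G'$-measurable $z$,
$$E\{(P-z)^2I(E^*)\}\ge cm^{-2}E\{P^2I(E^*)\}\ge cm^{-2},\tag{A·17}$$
by (A·16). The choice $z=EP$ proves the first assertion.

*Step* 4. For two models, let $E_2\in\mathcal G'$ be the event that $P^{(1)}$ is conditionally degenerate given $\mathcal G'$. By Lemma 1 and the bound on $\delta_\alpha$, all minimizers for the smaller model lie within $\tilde O(m/n)$ of its full fit.

Suppose that every $i\in\mathcal I$ has a residual from the smaller model exceeding a suitable $u_n=\tilde O(m/n)$ in absolute value. Varying $y$ over $(0,b]^{\mathcal I}$ then changes the criteria of that model only by constants near their minimizers. This leaves $P^{(1)}$ unchanged.

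So, apart from an event of negligible probability, failure of $E_2$ requires some $i$ with $|\varepsilon_i-X_i'\hat\theta_{(i)}|\le Cu_n$ and $|\Delta_i|\le Cu_n$. Integrating first over $\varepsilon_i$ and using (A·7),
$$\mathrm{pr}(E_2^c)=\tilde O(mn^{-\gamma'/5})=o(m^{-2}).$$
Thus (A·16) and (A·17) hold with $E^*\cap E_2$ in place of $E^*$. On $E_2$ we may take $z=P^{(1)}+E(P-P^{(1)})$, which proves the second assertion. □

### A·5. *Completion of the proofs*

*Proof of Theorem* 6·1. Part (a) follows from (A·2) and Lemma 4. Define
$$V_n=n^{-2}\Big[\mathrm{var}\Big\{\sum a(\varepsilon_i)-G\Big\}+2c_1\omega d\Big].$$
By (A·6), $V_n\sim n^{-1}\mathrm{var}\{\rho(\varepsilon)\}$. Let $\bar P$ be the average of $P$ over the $t$ partitions. Its covariance with any function of the data equals that of $P$. Hence (A·2), (A·6) and Lemma 4 give, for all $v$ and $t$,
$$n^2\{\mathrm{var}(\mathrm{RCV}^*_{nvt}-s_n)-V_n\}=\mathrm{var}(\bar P)+\tilde O\big[n^{-1/4}\{\mathrm{var}(\bar P)\}^{1/2}+n^{-1/2}\big].\tag{A·18}$$

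For (b) we may assume that $\eta$ is small. By Lemma 2, $\bar P=\bar A+K+R$, where $R$ has $L^2$ norm $\tilde O(m^{-1/4}w^{-1/(8d)})$.

If $n^\eta\le v\le n^{1-\eta}$, this norm is $o(m^{-1/4})$, and Lemma 3 gives $\mathrm{var}(\bar P)\sim\omega^2e(v,t)$. Since $e(v,t)\ge cn^{-1/2+\eta/2}$, the error in (A·18) is $o\{e(v,t)\}$.

If $v<n^\eta$, then $K+R$ has standard deviation $\tilde O(n^{-1/4+\eta/4})$. Apply $2yz\le n^{-\eta/4}y^2+n^{\eta/4}z^2$ to the cross terms. The right side of (A·18) becomes $\mathrm{var}(\bar A)\{1+o(1)\}+O(n^{-1/2+\eta})$. The second term of $e(v,t)$ is also $O(n^{-1/2+\eta})$, so (b) follows from Lemma 3.

For (c), take $\eta_0=1/20$. Lemma 5 gives $\mathrm{var}(P)\ge c/m^2$, so the error in (A·18) is $o\{\mathrm{var}(P)\}$. This proves the first inequality. Next,
$$0\le L(\hat\theta_{(i)})-L(\hat\theta)\le\ell(Z_i,\hat\theta_{(i)})-\ell(Z_i,\hat\theta)=\tilde O(1/n),$$
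and therefore
$$\mathrm{CV}_{nn}-\mathrm{CV}^*_{nn}=n^{-2}\sum_i\{L(\hat\theta_{(i)})-L(\hat\theta)\}=\tilde O(n^{-2}).\tag{A·19}$$
Since $P$ and $G$ are $\tilde O(1)$, the standard deviation of $\mathrm{CV}^*_{nn}-s_n$ is $O(n^{-1/2})$. The two variances thus differ by $\tilde O(n^{-5/2})$, which proves the second inequality. □

*Proof of Corollary* 6·2. We have
$$e(v,1)=\frac{2d}{v^*}\Big\{\frac{v^*}{v-1}+2\Big(\frac v{v^*}\Big)^{1/2}\Big\}\ge cn^{-1/3}.$$
For $t=1$ and $\eta<1/6$, the last error term in Theorem 6·1(b) is therefore $o\{e(v,1)\}$. This gives (3·1).

The function $x^{-1}+2x^{1/2}$ has its unique minimum, equal to 3, at $x=1$. For $v\ge n^{1-\eta_0}$, Theorem 6·1(c) gives an excess over $V_n$ of at least $cn^{-2-1/10}$, which is of larger order than $n^{-7/3}$. This proves (a).

For (b), choose $v_0$ so that $2d\omega^2/(v_0-1)$ is less than the constant in Theorem 6·1(c). Under the assumptions of (c), $e(v,t)=o(n^{-1/3})$, so (c) follows from (a) and Theorem 6·1(b). □

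*Proof of Theorem* 6·3. The term $\sum a(\varepsilon_i)$ cancels when (A·2) is differenced. Put $V_n=n^{-2}\mathrm{var}(G-G^{(1)})$. By (A·6), $G-G^{(1)}$ equals a constant plus $f_0^{-1}\sum_{l>d_1}U_l+\tilde O(n^{-1/4})$. The $U_l$ are uncorrelated, with variances tending to $2\sigma^4$, so $V_n\sim2(d-d_1)\omega^2n^{-2}$.

Lemma 4 gives the bound on the bias, and also (A·18) with $\bar P-\bar P^{(1)}$ in place of $\bar P$. The difference $A-A^{(1)}$ is the same quadratic form as $A$, taken in the last $d-d_1$ coordinates. So the calculation in Lemma 3 applies to it with $d-d_1$ in place of $d$. For $n^\eta\le v\le n^{1-\eta}$, Lemma 3 also gives
$$\mathrm{var}(K-K^{(1)})\sim\frac{\omega^2(\kappa+\kappa_1)}{2\sigma(\pi m)^{1/2}},$$
and for smaller $v$ this variance is $O(m^{-1/2})$. The preceding two proofs now apply, with the second part of Lemma 5 and $\eta_0=\gamma'/20$. □

*Proof of Theorem* 6·4. By (A·19),
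$$P=\sum_i\{\ell(Z_i,\hat\theta_{(i)})-\ell(Z_i,\hat\theta)\}+\tilde O(1/n).$$
Outside an event of negligible probability, the fits are ordinary sample medians.

If $n$ is even, each summand equals $D/4$, where $D$ is the central spacing. If $n$ is odd, let $D_-$ and $D_+$ be the spacings on either side of the median. The sum is then
$$(n-1)(D_-+D_+)/8+|D_+-D_-|/4.$$

Outside an event of negligible probability, these spacings lie within $n^{-1/3}$ of 0. They are then $f_0^{-1}\{1+o(1)\}$ times the corresponding uniform spacings. Multiplied by $n$, adjacent uniform spacings converge, with all moments, to independent unit exponential variables.

Since $\omega=1/(4f_0)$, $\mathrm{var}(P)$ tends to $\omega^2$ along even $n$ and to $\omega^2/2$ along odd $n$. Equations (A·18) and (A·19) complete the proof. □
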